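# THE TOPOLOGY OF LEVEL SETS IN THE GENERALIZED METHOD OF MOMENT SPACES

Claude

*Autonomous unpublished manuscript*

Collins and Portnoy showed that a function of $n$ continuous linear functionals on a compact convex set, if it is maximized on the boundary of the moment space, is maximized at a mixture of at most $n$ extreme points. We show that this is the degree zero case of a theorem valid in every degree. Consider mixtures of at most $m\ge n$ points of a compact generating set, and a closed set of moment vectors each of whose components reaches the boundary. The mixtures lying over this set have the same Čech cohomology as the set itself in all degrees below $m-n$. The boundary condition can be omitted if the generating set has at most $m$ components. Both bounds are sharp. Under either condition on the upper level sets, optimizing over $n+1$ points creates no false strict local maxima. For the asymptotic variance of smooth redescending M-estimators under symmetric gross errors, three pairs of point masses have this property, whereas a search over two pairs can be trapped.

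*Key words and phrases.* Method of moment spaces, extreme points, Fenchel–Bunt theorem, local maxima, robust estimation.

## 1. Introduction

Let $S$ be a compact convex set, let $A:S\to R^n$ be continuous and affine, and let $T$ attain its maximum over $A(S)$ at a boundary point. Theorem 1 of Collins and Portnoy [5] states that $T\circ A$ is maximized at a convex combination of at most $n$ extreme points. Related reductions are due to Dubins [6] and Winkler [16], and there are more recent forms in [3], [8] and [14]. By the theorem of Fenchel and Bunt (see [7]), the boundary condition is unnecessary if the set of extreme points has at most $n$ components.

These results say that the reduced problem has the right maximum. They leave open whether it has the right shape. Limiting the number of points may cut an upper level set into pieces, and so create local maxima which the original problem does not have. We determine how many points are needed to preserve the cohomology of level sets up to any given degree. The theorems of Collins–Portnoy and Fenchel–Bunt are recovered in degree zero.

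Some neighbouring facts are known. For a polytope, the basic bound of Theorem 1(a) below follows from the classical connectivity of skeleta. Larman and Rogers [12] studied skeleta of general compact convex sets. Connectedness results for sufficiently wide neural networks are given by Venturi, Bandeira and Bruna [15] and by Kim, Mishkin and Pilanci [10]. Kallel and Karoui [9] studied the connectivity of spaces of $m$-point measures without moment conditions. We know of no earlier result covering all degrees for arbitrary compact convex sets and arbitrary closed sets of moments. Two devices in the proof are borrowed. Testing a set on half-spaces and inducting over exposed faces comes from Kuiper's theory of tightness [11]. Resolving a union of inequalities by their convex combinations comes from Agrachev's work on quadratic forms (see [1]).

Section 2 contains the general results, and Section 3 applies them to the variance problems of [5]. Section 4 shows that the bounds cannot be improved and that the generating set must be taken closed.

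## 2. The general results

**Notation.** Throughout, $S$ is a nonempty compact convex subset of a locally convex Hausdorff space, and $m\ge n\ge1$. Boundaries of subsets of $R^n$ are taken in $R^n$. We write $H^j$ for Čech cohomology with integer coefficients and $\tilde H^j$ for its reduced form.

A continuous map of compact Hausdorff spaces is an *$r$-equivalence* if the induced map on $H^j$ is bijective for $j<r$ and injective for $j=r$. Recall that $H^0$ consists of the locally constant functions. Thus the image of a $0$-equivalence meets every component of the target, and a $1$-equivalence induces a bijection of components.

**THEOREM 1.** *Let $Z$ be a closed subset of $S$ which contains every face of dimension less than $m$, and suppose that $S\setminus Z$ is convex. Let $A:S\to R^n$ be continuous and affine, let $Y\subset A(S)$ be closed, and consider*

$$A:Z\cap A^{-1}(Y)\to Y. \tag{2.1}$$

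(a) *The map (2.1) is an $(m-n-1)$-equivalence.*

(b) *It is an $(m-n)$-equivalence if every component of $Y$ meets the boundary of $A(S)$.*

(c) *It is an $(m-n)$-equivalence for every $Y$ if $\tilde H^{m-1}(Z)=0$.*

The main example of $Z$ is the set of probability measures with at most $m$ atoms, which is treated in Theorem 2.

The proof uses cohomology with compact supports, $H^j_c$, of locally compact Hausdorff spaces. Call such a space $X$ *$r$-null* if $H_c^j(X)=0$ for all $j\le r$. We use the following standard facts ([4], Chapters II and IV).

**(C1)** For a compact pair, $H^j(X,X')=H^j_c(X\setminus X')$. For closed subsets $X',X_1,X_2$ of a locally compact $X$ there are long exact sequences, natural under restriction,

$$\cdots\to H_c^j(X\setminus X')\to H_c^j(X)\to H_c^j(X')\to H_c^{j+1}(X\setminus X')\to\cdots,$$

$$\cdots\to H_c^j(X_1)\oplus H_c^j(X_2)\to H_c^j(X_1\cap X_2)\to H_c^{j+1}(X_1\cup X_2)\to\cdots.$$

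**(C2)** The group $H^j_c$ of a directed union of open subsets, or of a directed intersection of closed subsets, is the direct limit of the groups of those subsets.

**(C3)** A proper surjection with contractible fibres induces isomorphisms on $H_c^j$ (the Vietoris–Begle theorem).

**(C4)** If all fibres of a continuous map $X\to X'$ are $r$-null, then $X$ is $r$-null, and a class in $H_c^{r+1}(X)$ which vanishes on every fibre is zero. If the map is a locally trivial bundle with fibre $R^m$, then $H^m_c(X)$ is the group of compactly supported sections of a locally constant sheaf on $X'$. Both statements follow from the Leray spectral sequence with compact supports.

For $x\in S$ let $D(x)$ be the linear space of vectors $w$ such that $x\pm tw\in S$ for some $t>0$. The smallest face containing $x$ is $S\cap(x+D(x))$, and its dimension is $\dim D(x)$; see [6] or [8]. A *half-space* of $S$ is a set $\{x\in S:\ell(x)\ge0\}$ with $\ell$ continuous and affine. Constant $\ell$ is allowed, so $S$ and $\emptyset$ are half-spaces.

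**LEMMA 1.** *Every relatively open convex set $U\subset S$ is a directed union of sets of the form $\{\ell_1<0,\dots,\ell_s<0\}$, with the $\ell_i$ continuous and affine.*

**PROOF.** Consider the sets of this form for which the compact set $\{\ell_1\le0,\dots,\ell_s\le0\}$ lies in $U$. It suffices to show that every compact $K\subset U$ lies in one of them.

Cover $K$ by finitely many compact convex subsets of $U$. The convex hull $K'$ of their union is compact and lies in $U$. For each point of $S\setminus U$ there is a continuous affine function which is positive there and negative on $K'$. By compactness, finitely many of these functions suffice for all of $S\setminus U$. □

**LEMMA 2.** *Let $U\subset S$ be relatively open and convex, and suppose that it meets no face of dimension less than $m$. Then $U\cap L$ is $(m-1)$-null for every half-space $L$ of $S$.*

**PROOF.** Suppose first that $S$ has finite dimension $N$, and use induction on $N$. If $N<m$ then $U$ is empty. Otherwise regard $S$ as a body in $R^N$, and put $O=U\cap\operatorname{int}S$.

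Both $O$ and $O\setminus L$ are open and convex. A nonempty open convex subset of $R^N$ has $H_c^j=0$ for $j\ne N$, and an inclusion of two such sets induces an isomorphism on $H^N_c$. By (C1), $O\cap L$ is therefore $(N-1)$-null.

By (C1) again, it remains to treat $X=U\cap L\cap\partial S$. Let

$$\Gamma=\{(x,u):x\in X,\ |u|=1,\ \langle u,x\rangle=\max_{z\in S}\langle u,z\rangle\}.$$

The projection $\Gamma\to X$ is proper and onto. Each fibre is the set of unit vectors in a convex cone containing no line, and so is contractible. Thus $\Gamma$ and $X$ have the same groups $H_c^j$.

The fibre of $\Gamma$ over a unit vector $u$ is $U\cap L\cap F_u$, where $F_u$ is the face exposed by $u$. Now $\dim F_u<N$, and faces of $F_u$ are faces of $S$. By induction these fibres are $(m-1)$-null, and by (C4) so is $\Gamma$. This settles the finite dimensional case.

In general, by Lemma 1 and (C2) we may assume that $U=\{\ell_1<0,\dots,\ell_s<0\}$. Write $L=\{\ell_0\ge0\}$, and put

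$$B=(\ell_0,\dots,\ell_s),\qquad C=B(S),\qquad U'=\{y\in C:y_1<0,\dots,y_s<0\}.$$

The map $B:U\cap L\to U'\cap\{y_0\ge0\}$ is proper and onto, with convex fibres. By (C3) and the finite dimensional case, it is enough to show that $U'$ meets no face of $C$ of dimension less than $m$.

Here we use Dubins' argument. Let $y\in U'$ lie in a face $F$ of $C$, and let $x$ be an extreme point of $B^{-1}(y)$. The linear part of $B$ is injective on $D(x)$, since $x$ is extreme in its fibre. It maps $D(x)$ into the space of directions of $F$, since $F$ is a face. As $x\in U$, we get $\dim F\ge\dim D(x)\ge m$. □

With $U$ as in Lemma 2, write $h^j(Q)=H^j_c(U\cap Q)$ for closed $Q\subset S$.

**LEMMA 3.** *Let $W$ be a finite union of half-spaces of $S$. Then $h^j(W)=0$ for $j\le m-1$. If $L_1,\dots,L_s$ are half-spaces, $s\ge1$, and $Q=(L_1\cap\dots\cap L_s)\cup W$, then $h^j(Q)=0$ for $j\le m-s$, and there is an injection*

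$$h^{m-s+1}(Q)\to h^m(L_1\cup\dots\cup L_s\cup W). \tag{2.2}$$

*This injection commutes with restriction when the $L_i$ are replaced by smaller half-spaces.*

**PROOF.** Write $W=\bigcup_{i=1}^q\{\ell_i\ge0\}$. Let $\Delta$ be the simplex of probability vectors in $R^q$, and let

$$\Gamma=\Big\{(x,\lambda)\in U\times\Delta:\sum_i\lambda_i\ell_i(x)\ge0\Big\}.$$

The projection of $\Gamma$ onto $U\cap W$ is proper, with nonempty convex fibres. The fibres of its projection to $\Delta$ are $(m-1)$-null by Lemma 2. The first assertion follows from (C3) and (C4).

This also proves the case $s=1$, with the identity as (2.2). For $s>1$ put

$$Q_1=(L_1\cap\dots\cap L_{s-1})\cup W,\qquad Q_2=L_s\cup W.$$

Then $Q_1\cap Q_2=Q$. By induction $h^j(Q_1)=h^j(Q_2)=0$ for $j\le m-s+1$. For these $j$ the connecting map

$$h^j(Q)\to h^{j+1}(Q_1\cup Q_2)=h^{j+1}\big((L_1\cap\dots\cap L_{s-1})\cup(L_s\cup W)\big)$$

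is therefore injective. Apply the induction hypothesis to the right side, with $L_s\cup W$ in place of $W$. This gives both the vanishing and (2.2). The latter is a composite of connecting maps, so it commutes with restriction. □

**PROOF OF THEOREM 1.** Put $U=S\setminus Z$ and $k=m-n$. For closed $Y'\subset R^n$ abbreviate $h^j(A^{-1}(Y'))$ to $h^j[Y']$. By (C3), $A^{-1}(Y)\to Y$ induces isomorphisms in cohomology. By (C1), the map (2.1) is thus an $r$-equivalence whenever $h^j[Y]=0$ for all $j\le r$.

Let $u_1,\dots,u_n$ be a basis of $R^n$, and let $u_0=-(u_1+\dots+u_n)$. For $t\ge0$ define

$$\sigma(y,t)=\{z\in R^n:\langle u_i,z-y\rangle\ge-t,\ i=0,\dots,n\}.$$

Then $\sigma(y,0)=\{y\}$, and the sets with $t>0$ form a base of neighbourhoods of $y$. The $n+1$ defining half-spaces cover $R^n$. Lemma 3, with $s=n+1$ and $W=\emptyset$, shows that $h^j[\sigma(y,t)]=0$ for $j<k$, and gives an injection

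$$h^k[\sigma(y,t)]\to h^m(S)=\tilde H^{m-1}(Z). \tag{2.3}$$

Taking $t=0$, we see that the fibres of $U\cap A^{-1}(Y)\to Y$ are $(k-1)$-null. Now (C4) proves (a).

If $z\in\sigma(y,t)$, each half-space defining $\sigma(z,0)$ lies in the corresponding one for $\sigma(y,t)$. Hence (2.3) factors through $h^k[\{z\}]$. It follows that

$$h^k[\sigma(y,t)]\to h^k[\{z\}]\quad\text{is injective for every }z\in\sigma(y,t). \tag{2.4}$$

Let $\alpha\in h^k[Y]$, and let $\alpha_y\in h^k[\{y\}]$ denote its restriction over $y\in Y$. Fix $y$. By (C2), $\alpha_y$ extends to a class $\beta\in h^k[\sigma(y,t)]$ for some $t>0$. After decreasing $t$, the classes $\alpha$ and $\beta$ agree over $Y\cap\sigma(y,t)$, again by (C2).

If $\beta=0$, then $\alpha_z=0$ for all $z\in Y$ near $y$. If $\beta\ne0$, then by (2.4) $\beta$ is nonzero over every point of $\sigma(y,t)$. In that case $\alpha_z\neq0$ for all $z\in Y$ near $y$. Also $\sigma(y,t)\subset A(S)$, because an empty fibre carries no nonzero class.

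Thus $\{y\in Y:\alpha_y\ne0\}$ is open and closed in $Y$, and it misses the boundary of $A(S)$. Under the hypothesis of (b) it is therefore empty. Under the hypothesis of (c) it is empty by (2.3). In either case $\alpha=0$ by (C4). □

We now turn to mixtures. For a compact Hausdorff space $E$, let $P(E)$ be the set of Radon probability measures on $E$ with the weak topology. Let $P_m(E)$ be the compact subset of measures supported by at most $m$ points.

Suppose $E$ is a compact subset of $S$ whose closed convex hull is $S$; the closure of the set of extreme points always qualifies. Then $P_m(E)$ is the domain of the reduced optimization problem. For $\mu\in P(E)$ write $A\mu=\int A\,d\mu$.

**THEOREM 2.** *Let $E\subset S$ be compact with closed convex hull $S$. Let $A:S\to R^n$ be continuous and affine, and let $Y\subset A(S)$ be closed. Then*

$$A:\{\mu\in P_m(E):A\mu\in Y\}\to Y \tag{2.5}$$

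*is an $(m-n-1)$-equivalence. It is an $(m-n)$-equivalence if every component of $Y$ meets the boundary of $A(S)$, or if $E$ has at most $m$ components.*

**PROOF.** We apply Theorem 1 to the compact convex set $P(E)$, whose image under $A$ is $A(S)$, with $Z=P_m(E)$. The support of a proper mixture of two measures is the union of their supports, so the complement of $Z$ is convex. A measure outside $Z$ is a proper mixture of $m+1$ mutually singular probability measures, so every face containing it has dimension at least $m$. It remains only to show that $\tilde H^{m-1}(P_m(E))=0$ when $E$ has at most $m$ components.

Fix $e^*\in E$. The maps $\mu\mapsto(1-t)\mu+t\delta_{e^*}$ contract $P_m(E)$ inside $P_{m+1}(E)$. By the exact sequence of the pair, $\tilde H^{m-1}(P_m(E))$ injects into $H^m_c(X)$, where $X=P_{m+1}(E)\setminus P_m(E)$.

Taking supports maps $X$ onto the space $X'$ of $(m+1)$-element subsets of $E$. This is a locally trivial bundle whose fibre is an open $m$-simplex. Indeed, for disjoint open sets $O_0,\dots,O_m$, the measures with one atom in each $O_i$ form an open subset of $X$, parametrized by their atoms and weights.

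If $H^m_c(X)\neq0$, then by (C4) some locally constant sheaf on $X'$ has a nonzero section with compact support. That support is a nonempty compact open set $K\subset X'$. Take $\{e_0,\dots,e_m\}\in K$. Two of these points, say $e_0$ and $e_1$, lie in the same component $E'$ of $E$. The map $e\mapsto\{e,e_1,\dots,e_m\}$ embeds $E'\setminus\{e_1,\dots,e_m\}$ as a closed subset of $X'$. The inverse image of $K$ is therefore compact and open in $E'$. It contains $e_0$ but not $e_1$, which contradicts the connectedness of $E'$. □

**REMARK 1.** Let $y$ be a boundary point of $A(S)$ at which $T$ is maximized. By Theorem 2, the set of $m$-point mixtures with moment vector $y$ is nonempty for $m\ge n$ and connected for $m\ge n+1$. Its reduced cohomology vanishes in all degrees below $m-n$.

Theorem 1 of [5] follows even when the set of extreme points is not closed. Each extreme point of $A(S)$ is the image of an extreme point of $S$. So $y$ lies in the convex hull of $A(E)$ for some finite set $E$ of extreme points, and it lies on the boundary of that hull. Apply Theorem 2 to the convex hull of $E$, with $m=n$. The component condition with $m=n$ likewise gives the Fenchel–Bunt theorem for compact sets.

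**COROLLARY.** *Let $S$, $E$ and $A$ be as in Theorem 2. Let $T$ be upper semicontinuous on $A(S)$, and put $Y_v=\{y\in A(S):T(y)\ge v\}$. Assume one of the following:*

(i) *$m\ge n+2$;*

(ii) *$m=n+1$, and every component of every $Y_v$ meets the boundary of $A(S)$;*

(iii) *$m=n+1$, and $E$ has at most $n+1$ components.*

*Then for every $v$ the components of $\{\mu\in P_m(E):T(A\mu)\ge v\}$ correspond bijectively to those of $Y_v$. If $\mu$ is a strict local maximizer of $T\circ A$ on $P_m(E)$, then $A\mu$ is a strict local maximizer of $T$ on $A(S)$. If in addition $T$ is quasiconcave, then $\mu$ is a global maximizer.*

**PROOF.** With $Y=Y_v$, the map (2.5) is a $1$-equivalence, which gives the first assertion. It is onto by Carathéodory's theorem.

Let $\mu$ be a strict local maximizer with value $v$. Then $\{\mu\}$ is open and closed in the domain of (2.5), so it is the inverse image of an open and closed subset of $Y_v$. By surjectivity that subset is $\{A\mu\}$. Thus $A\mu$ is isolated in $Y_v$, which means that it is a strict local maximizer. If $Y_v$ is convex, it must equal $\{A\mu\}$. □

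The next result allows the objective to depend on any number of further functionals, provided that the dependence is quasiconvex.

**THEOREM 3.** *Let $Z$ be as in Theorem 1, and let $B:S\to R^{n-1}$ be continuous and affine. Let $J:S\to R$ be upper semicontinuous, and quasiconvex on each fibre of $B$. Then for every $v$ the inclusion $Z\cap\{J\ge v\}\subset\{J\ge v\}$ is an $(m-n)$-equivalence.*

**PROOF.** Put $U=S\setminus Z$. By (C1) and (C4), it suffices to show that $U\cap S'\cap\{J\ge v\}$ is $(m-n)$-null for each nonempty fibre $S'$ of $B$.

Passing from $S$ to $S'$ imposes at most $n-1$ linear conditions on $D(x)$. Hence $U\cap S'$ meets no face of $S'$ of dimension less than $m-n+1$. By Lemma 3 applied to $S'$, the set $U\cap W$ is $(m-n)$-null for every finite union $W$ of half-spaces of $S'$.

The set $S'\cap\{J<v\}$ is relatively open and convex. By Lemma 1, its complement in $S'$ is a directed intersection of such sets $W$. Now apply (C2). □

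**REMARK 2.** When the faces of $S$ are far from being simplices, Theorem 1 requires fewer points than Theorem 2. Let $S$ be the set of real positive semidefinite matrices of a given size with trace one. Let $Z$ consist of those of rank at most $r$, that is, the convex combinations of $r$ extreme points. Then Theorem 1 applies with $m=r(r+3)/2$, provided this is at least $n$. In degree zero one recovers the rank bound of Barvinok [2] and Pataki [13].

## 3. An application: Local maxima of the asymptotic variance of M-estimators

We use the gross errors model of [5], Example 1. The function $\psi$ is odd and continuously differentiable on $[-c,c]$, positive on $(0,c)$ and zero at $c$. The distributions are the restrictions to $[-c,c]$ of $F=(1-\varepsilon)\Phi+\varepsilon G$, where $\Phi$ is standard normal and $G$ is symmetric. Assume that $\int_{-c}^c\psi'\,dF>0$ for all such $F$. The asymptotic variance is

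$$V(F)=\int_{-c}^c\psi^2\,dF\Big/\Big(\int_{-c}^c\psi'\,dF\Big)^2 .$$

The class can be identified with $P(E)$. Here $E$ consists of the interval $[0,c]$, whose points represent the symmetric pairs $\delta_{\pm x}$, together with one isolated point representing a pair outside $[-c,c]$.

The functional $V$ is continuous, and it is affine when $\int_{-c}^c\psi'\,dF$ is held fixed. So Theorem 3 applies with $n=2$ and $Z=P_m(E)$. The sets $\{V\ge v\}$ in $P(E)$ are convex. Therefore, for $m\ge2$ and $v\le\max V$, *the set of contaminations with at most $m$ pairs and variance at least $v$ is nonempty, and its reduced cohomology vanishes in all degrees below $m-2$.*

For $m=2$ this is the reduction in [5]. For $m=3$ it says that every upper level set is connected, so every strict local maximum is global. The third pair is needed, even for $\psi$ concave on $[0,c]$.

**EXAMPLE 1.** (A search over two pairs can be trapped.) Let $\varepsilon=0.1$. Let $\psi_0$ start at the origin and rise with slope $1$ to height $\sqrt{101}$. Let it then fall with slope $-1$ to height $7$, with slope $-4$ to height $1$, and with slope $-6$ to zero at $c$. Call the corners $t_1<t_2<t_3$. Obtain a concave, continuously differentiable $\psi$ on $[0,c]$ by rounding each corner within distance $\delta=10^{-4}$, and extend it as an odd function.

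For a contamination $G$ on $[-c,c]$ put

$$u=9+\int\psi'\,dG,\qquad g=\psi^2-20\psi'-121,\qquad \bar g=\int g\,dG .$$

Then $3\le u\le10$. Apart from an error below $10^{-10}$ due to the normal tails,

$$V=\frac{10\,(9+\int\psi^2\,dG)}{u^2}=20-20\Big(1-\frac5u\Big)^2+\frac{10\,\bar g}{u^2}. \tag{3.1}$$

For $i=1,3$ let $I_i=[t_i-0.1,\,t_i+0.1]$. Let $N$ be the compact set of contaminations $p\,\delta_{\pm x_1}+(1-p)\delta_{\pm x_3}$ with $(x_1,x_3,p)\in I_1\times I_3\times[0.2,0.6]$. The interior of this box parametrizes an open subset of $P_2(E)$.

On $I_1$ we have $\psi'\ge-1$ and $g\le-19(\psi'+1)$. On $I_3$ we have $\psi'\ge-6$ and $g\le0.001-19(\psi'+6)$. Hence on $N$,

$$u\ge3+5p,\qquad \bar g\le0.001-19(u-3-5p). \tag{3.2}$$

In particular $V<20.01$ on $N$.

We claim that $V<19.99$ on the boundary of the box. By (3.1) this holds whenever $\bar g\le-0.15$. Since $g<-0.8$ at the four endpoints of $I_1$ and $I_3$, this covers the case in which $x_1$ or $x_3$ is an endpoint. In the remaining case, $p$ is $0.2$ or $0.6$ and $\bar g>-0.15$. Then (3.2) puts $u$ in $[4,4.01]$ or $[6,6.01]$, and (3.1) gives $V<19.6$. This proves the claim.

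At $(t_1+\delta,\,t_3+\delta,\,0.4)$ we have $u=5$ and $\bar g>-0.003$, so $V>19.99$. Thus $N\cap\{V\ge19.99\}$ is a nonempty open and closed piece of an upper level set in $P_2(E)$, and $V<20.01$ on it. However, the single pair at $t_2+\delta$ gives $V>23$. No continuous ascent through two-pair contaminations which starts in this piece can reach the maximum.

**EXAMPLE 2.** (Dependent observations.) Formula (3.6) of [5] is the approximate variance

$$V(F)+4\rho\int_{-c}^c x\psi(x)\,dF\Big/\int_{-c}^c\psi'\,dF ,$$

and its maximization is reduced there to three pairs. This functional is also affine when $\int_{-c}^c\psi'\,dF$ is fixed, so Theorem 3 again applies with $n=2$. Two pairs already attain the maximum. With three pairs, the components of every upper level set correspond bijectively to those of the unrestricted problem.

## 4. Sharpness of the bounds

In the next theorem $S=P(E)$, with $E$ identified with the set of point masses, and $A\mu=\int f\,d\mu$ for a continuous $f:E\to R^n$.

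**THEOREM 4.** *Let $m\ge n\ge1$.*

(a) *If $E$ is any compact Hausdorff space with more than $m$ components, there are a continuous $f$ and a point $y\in A(S)$ such that (2.5), with $Y=\{y\}$, is not an $(m-n)$-equivalence.*

(b) *For $E=[0,1]$ there are a polynomial map $f$ and a boundary point $y$ of $A(S)$ such that (2.5), with $Y=\{y\}$, is not an $(m-n+1)$-equivalence.*

Thus the component condition of Theorem 2 is necessary as well as sufficient for (2.5) to be an $(m-n)$-equivalence for all $f$ and $Y$. No further degree is gained even when both conditions of that theorem hold.

**PROOF.** (a) Partition $E$ into nonempty open and closed sets $E_0,\dots,E_m$. Choose points $y_0,\dots,y_m$ which affinely span $R^n$, let $y$ be their average, and put $f=y_i$ on $E_i$. The probability vectors $\lambda$ with $\sum\lambda_iy_i=y$ form a polytope of dimension $m-n$ which contains a strictly positive vector. Those with a zero coordinate form its relative boundary $\Sigma$. This is a sphere of dimension $m-n-1$, and it is empty if $m=n$.

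The map $\mu\mapsto(\mu(E_0),\dots,\mu(E_m))$ sends the domain of (2.5) into $\Sigma$. Choosing one point in each $E_i$ gives it a continuous right inverse. So the domain is empty if $m=n$, and has $\tilde H^{m-n-1}\ne0$ if $m>n$. In either case (2.5) is not an $(m-n)$-equivalence.

(b) Choose distinct $t_0,\dots,t_m\in[0,1]$, and points $y_0,\dots,y_m$ which affinely span $R^{n-1}$, with average $\bar y$. Let $f_1$ be a polynomial map with $f_1(t_i)=y_i$, and put

$$f(t)=\Big(f_1(t),\ \prod_{i=0}^m(t-t_i)^2\Big),\qquad y=(\bar y,0).$$

Then $y$ is a boundary point of $A(S)$, and every measure with moment vector $y$ is carried by $\{t_0,\dots,t_m\}$. As in (a), the domain of (2.5) is a sphere of dimension $m-n$. So the induced map on $H^{m-n}$ is not onto. □

**REMARK 3.** The compact set $E$ in Theorem 2 cannot in general be replaced by the set of extreme points itself. Let $S\subset R^3$ be the convex hull of the unit circle in the first two coordinates and the points $(1,0,\pm1)$. Let $A$ be the projection onto the first two coordinates, and let $Y$ be the unit circle. The point $(1,0,0)$ is not extreme. The finitely supported measures on the extreme points with $A\mu\in Y$ are the point masses on the rest of the circle and the measures on $\{(1,0,\pm1)\}$. Hence the domain of (2.5) would be disconnected for every $m$, although $Y$ is connected and lies on the boundary of $A(S)$.
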